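\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Alg}{\mathtt{Alg}}
\newcommand{\Opt}{\mathtt{Opt}}
\newcommand{\Ex}{\mathbb{E}}

\title{Ranking with Unreliable Guidance:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Dallot, Emek, Gil, Pacut and Schmid on \emph{online algorithms with unreliable guidance (OAG)}, an anytime competitive ratio for the bipartite matching algorithm Ranking-DTB. We show that the theorem is false as stated. With trust parameter $\tau$ and bad guidance parameter $\beta$, the exact anytime ratio is $1/(2-\tau(1-\beta))$. This guarantee follows from a single telescoping sum, and it implies the stated one at every pair $(\beta,\tau)$ at which the latter is true. For the ordinary competitive ratio, a short pricing argument recovers the stated formula for all $\beta\ge 1/2$, whereas for $\beta=0$ and $0.9\le\tau<1$ no guide attains it. We also give a short proof of the caching bound of the same paper.
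\end{abstract}

\section{Introduction}

Learning-augmented online algorithms~\cite{LV} try to profit from predictions that may be wrong. In the OAG model of Dallot et al.~\cite{OAG}, a prediction is a suggested answer to the current request, and each suggestion is corrupted with probability $\beta$. Their \emph{drop or trust blindly (DTB)} compiler makes a classic algorithm follow a valid suggestion with probability $\tau$. Their main theorem~\cite[Theorem~1]{OAG} concerns the compiled version of the Ranking algorithm of Karp, Vazirani and Vazirani~\cite{KVV}. It asserts the ratio
\begin{equation}\label{eq:stated}
  \max\left\{\tfrac12,\ (1-\beta\tau)\,\psi(1-\tau)\right\},
  \qquad\text{where } \psi(a)=\frac{1-e^{-a}}{a},\quad \psi(0)=1,
\end{equation}
in the \emph{anytime} sense: on every time interval and after every possible history.

The argument in~\cite{OAG} follows Birnbaum and Mathieu~\cite{BM}. It reduces to graphs with a perfect matching, tracks alternating chains as a node moves in the ranking, and solves a recurrence over the ranks. An attempt to simplify it meets two obstacles.

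\subparagraph*{Conditioning on the past.}
The argument treats only the whole request sequence. On a later interval the ranking need not be uniform, since the earlier answers carry information about it.

\subparagraph*{Conditioning on the trust coin.}
The Induction Lemma~\cite[Lemma~6]{OAG} assumes that a node decides by rank, and then uses the unconditional probability that this node gets a partner of low rank. These two events are not independent.

\medskip
Both obstacles lead to counterexamples. This leaves the question: \emph{how much of~\eqref{eq:stated} is true, and how simply can it be proved?}

\subsection{Our Technical Contributions}

Theorem~\ref{thm:anytime} settles the anytime question: the ratio is exactly $1/(2-\tau(1-\beta))$. Each match lowers the value of the remaining instance by at most two, and by at most one if it follows good guidance. Summing this observation proves the guarantee. The proof compares no two executions and uses nothing about the ranking.

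We then turn to the ordinary competitive ratio, where the randomness of the ranking does help. Theorem~\ref{thm:whole} analyzes the guide of~\cite{OAG} one edge at a time, using the pricing method of Devanur, Jain and Kleinberg~\cite{DJK} in the form given by Eden, Feldman, Fiat and Segal~\cite{EFFS}. The new ingredients are the choice of prices and the treatment of guided steps. The resulting bound is at least~\eqref{eq:stated} for $\beta\ge1/2$, and it is tight for that guide at $\beta=0$. Table~\ref{tab} compares the bounds.

Finally, Theorem~\ref{thm:caching} proves the caching bound of~\cite{OAG} with its stated constants. A telescoping sum replaces the two inductions over blame chains.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
\toprule
Ranking-DTB & consistency ($\beta=0$) & robustness ($\beta=1$)\\
\midrule
anytime, as stated in~\cite{OAG} & $\frac{1-e^{-(1-\tau)}}{1-\tau}$ & $\max\{\frac12,\,1-e^{-(1-\tau)}\}$\\[3pt]
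anytime, exact (Theorem~\ref{thm:anytime}) & $\frac1{2-\tau}$ & $\frac12$\\[3pt]
ordinary (Theorem~\ref{thm:whole}) & $1-(1-\tau)^{1/\tau}$ & $\max\{\frac12,\,1-\frac1e-(1-\frac2e)\tau\}$\\
\bottomrule
\end{tabular}
\caption{The stated and the proved ratios, for $0<\tau<1$.}\label{tab}
\end{table}

\subsection{Limitations}
We do not prove~\cite[Theorem~1]{OAG} as stated, because it fails for every $\tau<1$. For the ordinary ratio we do not determine the best guide, nor the full set of parameters at which some guide attains~\eqref{eq:stated}. Theorems~\ref{thm:anytime} and~\ref{thm:whole} use different guides. At $\tau=0$ our proof of Theorem~\ref{thm:whole} is that of~\cite{EFFS}, so we claim no simplification for prediction-free Ranking. The result of~\cite{OAG} on metrical task systems is not treated here.

\section{Model}

\subparagraph*{The OAG Model.}
We use the definitions of~\cite{OAG}. At each time, a \emph{guide} suggests an answer as a function of the entire request sequence and the past answers. An adversary fixes a sequence of \emph{corrupted} suggestions in advance. Independently at each time, the algorithm receives the corrupted suggestion with probability $\beta$ and the guide's suggestion otherwise.

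\subparagraph*{The DTB Compiler.}
Throughout, let
\[
  p=\tau(1-\beta),\qquad q=\tau\beta,\qquad a=1-\tau .
\]
We merge the corruption coin and the trust coin of a request into its \emph{mode}, which is \emph{good}, \emph{bad} or \emph{dropped} with probability $p$, $q$ or $a$, respectively. The modes are independent of each other and of the algorithm's remaining randomness. The algorithm adopts the guide's suggestion in good mode and the corrupted one in bad mode, provided that the suggestion is valid. In all other cases it applies its prediction-free rule.

\subparagraph*{Anytime Competitiveness.}
Fix an interval $(t^0,t^1]$ and a history of answers up to time $t^0$ that has positive probability. Let $\Alg$ be the algorithm's expected payoff in the interval, conditioned on this history. Let $\Opt$ be the best offline payoff in the interval after the same history. The algorithm is \emph{anytime $c$-competitive} with a given guide if $\Alg\ge c\cdot\Opt-d$ for all instances, corrupted sequences, intervals and histories, where $d$ is a constant. For costs, the requirement is $\Alg\le c\cdot\Opt+d$. The \emph{ordinary} competitive ratio considers only the interval formed by the whole sequence.

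\section{Online Bipartite Matching}

Let $G=(U,V,E)$ be a bipartite graph whose nodes $u_1,\dots,u_\ell\in U$ arrive in this order. An arriving node may be matched irrevocably to a \emph{free} (so far unmatched) neighbor, and each match pays $1$.

Ranking-DTB~\cite[Algorithm~1]{OAG} starts by ordering $V$ uniformly at random. We realize this order by independent uniform \emph{ranks} $y_v\in[0,1]$ and ignore ties. A suggestion is valid if it is a free neighbor of the arriving node. A node that adopts no suggestion \emph{decides by rank}: it takes its free neighbor of lowest rank, if it has one. We write $\bot$ for a suggestion that is never valid, such as an isolated node.

\begin{theorem}\label{thm:anytime}
There is a guide with which Ranking-DTB is anytime $\frac{1}{2-\tau(1-\beta)}$-competitive for all $\beta,\tau\in[0,1]$, with additive constant $0$. At no pair $(\beta,\tau)$ does any guide give a larger ratio.
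\end{theorem}
\begin{proof}
See Appendix~\ref{app:guarantee} for the guarantee and Appendix~\ref{app:optimal} for its optimality.
\end{proof}

Hence~\eqref{eq:stated} is a valid anytime ratio at $(\beta,\tau)$ if and only if $(1-q)\psi(a)\le 1/(2-p)$. At $\beta=0$ and $\tau<1$ this condition rearranges to $e^a\le1+a$, which is false.

\subparagraph*{One guide for all intervals.}
The guide does not know where the interval ends, so its suggestion should be optimal for every end time. This is possible by a standard fact, the greedy property of transversal matroids.

\begin{lemma}[Prefix-Optimal Matching]\label{lem:prefix}
Every instance has a matching whose restriction to each prefix of the arrivals is a maximum matching for that prefix.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:prefix}.
\end{proof}

At time $t$, the guide of Theorem~\ref{thm:anytime} takes such a matching between $u_t,\dots,u_\ell$ and the currently free nodes, and suggests the partner of $u_t$. This partner exists whenever $u_t$ has a free neighbor.

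\subparagraph*{The ordinary competitive ratio.}
The guide of~\cite{OAG}, which we call \emph{static}, fixes a maximum matching $M^*$ of $G$. It suggests to each node its partner in $M^*$, or $\bot$ if there is none. For $q<1$ put
\[
  \lambda=\frac{p}{1-q},\qquad \delta=(1-\lambda)^{1/\lambda}\quad(\delta=1/e\text{ if }\lambda=0).
\]
For $q=1$ put $\lambda=0$ and $\delta=1/e$.

\begin{theorem}\label{thm:whole}
With the static guide, the ordinary competitive ratio of Ranking-DTB is at least
$\max\{\frac12,\ (1-q)(1-\delta)+q\delta\}$. For $\beta\ge1/2$ and every $\tau$, this is at least~\eqref{eq:stated}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:whole}.
\end{proof}

\subparagraph*{Prices under guidance.}
As in~\cite{DJK,EFFS}, we split the payoff of each match between its endpoints. Let
\[
  g(y)=(1-\lambda+\lambda y)^{1/\lambda-1},
\]
with $g(y)=e^{y-1}$ if $\lambda=0$ and $g\equiv1$ if $\lambda=1$. When $u\in U$ is matched to $w\in V$, the node $w$ \emph{earns} $g(y_w)$ and $u$ earns $1-g(y_w)$. Unmatched nodes earn nothing. The ratio in Theorem~\ref{thm:whole} comes from summing the next lemma over $M^*$.

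\begin{lemma}[Edge Earnings]\label{lem:edge}
Use the static guide, let $uv\in M^*$, and let $X$ be the total earning of $u$ and $v$. The expectation of $X$ is at least $1-\delta$ given that the mode of $u$ is not bad, and at least $\delta$ given that it is bad.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:edge}.
\end{proof}

\subparagraph*{Why a restriction on $\beta$ is needed.}
Giving up the anytime requirement does not rescue~\eqref{eq:stated}.

\begin{proposition}\label{prop:false}
Let $\beta=0$.
\begin{enumerate}
\item[(i)] If $0.9\le\tau<1$, then with every guide the ordinary competitive ratio of Ranking-DTB is strictly smaller than~\eqref{eq:stated}.
\item[(ii)] If $0<\tau<1$, then with the static guide this ratio is exactly $1-(1-\tau)^{1/\tau}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:false}.
\end{proof}

At $\tau=1/2$, for example, the static guide gives $3/4$, while~\eqref{eq:stated} exceeds $0.78$.

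\section{Online Caching}

In caching, each requested page must be present in a cache of size $k$, and each fetch costs $1$. The requests are split greedily into \emph{phases} with at most $k$ distinct pages. Marking-DTB marks every requested page and erases the marks when a new phase starts.\footnote{This is the convention of~\cite{Fiat}, and these are the phases used in the proof in~\cite{OAG}. The pseudocode in~\cite{OAG} erases the marks as soon as $k$ pages are marked. We do not analyze that variant.} When an eviction is needed, the valid answers are the unmarked cached pages, and the prediction-free rule picks one of them uniformly. The guide suggests the one whose next request is latest. Let $H_j=\sum_{i=1}^j1/i$, and read a fraction with denominator $0$ as $\infty$.

\begin{theorem}[{\cite[Theorem~7]{OAG}}]\label{thm:caching}
Marking-DTB is anytime $\min\{\frac2p,\frac{2H_k}{1-q},k\}$-competitive, with additive constant $2k$.
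\end{theorem}
\begin{proof}
See Appendix~\ref{app:caching}.
\end{proof}

\subparagraph*{Weighing the missing pages.}
We give each uncached page a weight that is larger the earlier the phase needs it. No fault increases the total weight, so bad guidance needs no separate analysis.

\section{Conclusion}
In the worst case, the anytime guarantee of Ranking-DTB comes entirely from greediness and good guidance, which explains why its proof is short. The random ranking helps for the ordinary ratio. It remains open what the best history-dependent guide achieves for that ratio.

\appendix

\section{Related Works}

\subsection{Model Comparison}
The model, the compiler and both algorithms are due to Dallot et al.~\cite{OAG}. Predictions that are correct with a given probability appear earlier in the work of Gupta et al.~\cite{GPSS} and in the randomly infused advice model of Emek et al.~\cite{RIA}.

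\subsection{Problem-Specific Related Work}
The shortest analyses of prediction-free Ranking that we know are~\cite{DJK,EFFS}. From them we take the splitting of payoffs and the threshold defined by deleting one node. The triangular graphs behind Proposition~\ref{prop:false} are the hard instances of~\cite{KVV}. The guarantee in Theorem~\ref{thm:anytime} refines the textbook proof that greedy matching is $1/2$-competitive. Matching with other kinds of advice is studied in~\cite{CGLB,CJS,JM}.

For caching, the phases and the lower bounds on the optimum are classic, see~\cite{Fiat}. Emek et al.~\cite{RIA} prove the bound $\min\{2/p,2H_k\}$ without corrupted suggestions, and our argument for $2/p$ restates theirs. Our harmonic weights play the role of the expected chain lengths in~\cite{LV,OAG}.

\section{Proofs for Online Bipartite Matching}

\subsection{Proof of Lemma~\ref{lem:prefix}}\label{app:prefix}
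Insert the arrivals in order and maintain a maximum matching. Whenever the maximum size grows, it grows by one, and we update the matching along an augmenting path. Such a path exists for every matching that is not maximum~\cite{Berge}. Augmenting never uncovers a node. So the final matching covers as many nodes of each prefix as a maximum matching for that prefix does.\qed

\subsection{Proof of Theorem~\ref{thm:anytime}: The Guarantee}\label{app:guarantee}
Fix an interval $(t^0,t^1]$ and condition on the history up to $t^0$. Let $\Phi_t$ be the size of a maximum matching between $u_{t+1},\dots,u_{t^1}$ and the nodes that are free after time $t$. Then $\Phi_{t^0}=\Opt$ and $\Phi_{t^1}=0$.

If $u_t$ has no free neighbor, then $\Phi_t=\Phi_{t-1}$. Otherwise $u_t$ is matched and two nodes leave the graph, so $\Phi_{t-1}-\Phi_t\le2$. In good mode the new edge belongs to a matching that attains $\Phi_{t-1}$, by the choice of the guide, so $\Phi_{t-1}-\Phi_t\le1$. The mode is good with probability $p$, independently of the past. Therefore
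\[
  \Opt=\sum_{t^0<t\le t^1}\Ex[\Phi_{t-1}-\Phi_t]
  \le(2-p)\sum_{t^0<t\le t^1}\Pr[u_t\text{ has a free neighbor}]
  =(2-p)\,\Alg ,
\]
as required.\qed

\subsection{Proof of Theorem~\ref{thm:anytime}: Optimality}\label{app:optimal}
No ratio exceeds $1$, so assume $p<1$. Fix any guide and let all corrupted suggestions be $\bot$. Given $n$ and $K$, let $V$ consist of a set $A$ of $m=\lceil(1-p)n\rceil$ nodes, a set $B=\{b_1,\dots,b_n\}$, and nodes $w_1,\dots,w_K$. The arrivals come in three groups:
\begin{enumerate}
\item $K$ nodes, the $j$-th adjacent to $w_j$ and to all of $B$;
\item $n$ nodes, the $i$-th adjacent to $b_i$ and to all of $A$;
\item $m$ nodes, each adjacent to all of $A$.
\end{enumerate}
The interval consists of groups 2 and 3. The history is the event $\mathcal H$ that the $j$-th node of group~1 takes $w_j$ for every $j$. After this history, $\Opt=n+m\ge(2-p)n$.

We first show that $\mathcal H$ pushes $B$ behind $A$ in the ranking. Fix the ranks of $A\cup B$ and let $\mu$ be the lowest rank in $B$. Along $\mathcal H$ the guide's suggestions are determined, and step $j$ depends only on its mode and on $y_{w_j}$. Hence $\mathcal H$ has conditional probability
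\[
  f(\mu)=\prod_{j=1}^K(s_j+r_j\mu),
\]
where $(s_j,r_j)$ is $(p,1-p)$, $(0,1-p)$ or $(0,1)$ according to whether the guide suggests $w_j$, a node of $B$, or neither. In particular $\Pr[\mathcal H]>0$. Each factor is at most $1$ and has slope at least $1-p$. So for $0<\varepsilon<1/2$,
\[
  \Pr[\mu\le1-2\varepsilon\mid\mathcal H]
  \le\frac{f(1-2\varepsilon)}{\Pr[\mu\ge1-\varepsilon]\,f(1-\varepsilon)}
  \le\frac{(1-(1-p)\varepsilon)^K}{\varepsilon^n}
  \xrightarrow[K\to\infty]{}0 .
\]
The ranks of $A$ remain independent and uniform given $\mathcal H$, because $f$ does not involve them. We can thus choose $K$ so that, given $\mathcal H$, all of $A$ ranks below all of $B$ with probability at least $1-1/n$.

Suppose that this happens, and let $Z\sim\mathrm{Bin}(n,p)$ count the good modes in group~2. If group~2 exhausts $A$, it matches $n-m\le pn$ nodes of $B$. If it does not, only nodes in good mode are matched into $B$. Either way the payoff is at most $m+pn+|Z-pn|$. Since $\Ex|Z-pn|\le\sqrt n$, and the payoff never exceeds $2n$, we get $\Alg\le n+\sqrt n+3$. Letting $n\to\infty$ rules out every ratio above $1/(2-p)$, whatever the additive constant.\qed

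\subsection{Proof of Lemma~\ref{lem:edge}}\label{app:edge}
The function $g$ is nonnegative and nondecreasing, with $g(1)=1$ and $g'\le g$. Direct integration and the last inequality give, for $\theta\in[0,1]$,
\begin{equation}\label{eq:g}
  \int_0^\theta g=(1-\lambda+\lambda\theta)\,g(\theta)-\delta
  \qquad\text{and}\qquad
  \int_0^\theta g\ge g(\theta)-g(0).
\end{equation}
In particular, $\delta=\int_0^1(1-g)\le1-g(0)$.

Run the algorithm on $G$ and on $G-v$ with the same ranks, modes and suggestions. Each arrival takes the first free node on a fixed list: its suggestion, if that is a neighbor and is not dropped, and then its neighbors by rank. So the two runs agree until $v$ is matched. Moreover, every node that is free in $G-v$ is free in $G$ at the same time. This follows by induction: if the run on $G$ takes a node that is free in both runs, then so does the run on $G-v$.

Now fix all ranks except $y=y_v$, and all modes except that of $u$. Let $\theta$ be the lowest rank of a free neighbor of $u$ when it arrives in $G-v$, with $\theta=1$ if there is none. This number depends neither on $y$ nor on the mode of $u$. By the previous paragraph, if $u$ decides by rank in $G$, then it earns at least $1-g(\theta)$, and it takes $v$ provided that $v$ is free and $y<\theta$.

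\emph{The mode is not bad.} In dropped mode, we have just shown that
\begin{equation}\label{eq:drop}
  X\ge1-g(\theta)+g(y)\,\mathbf 1[y<\theta].
\end{equation}
In good mode, either $u$ takes $v$, or $v$ is already matched and $u$ decides by rank. Thus $X\ge\min\{1,\,1-g(\theta)+g(y)\}$, which equals the right side of~\eqref{eq:drop} plus $g(\theta)\mathbf 1[y\ge\theta]$. A mode that is not bad is good with probability $\lambda$. By~\eqref{eq:g}, the expectation of $X$ is at least
\[
  1-g(\theta)+\int_0^\theta g+\lambda(1-\theta)g(\theta)=1-\delta .
\]

\emph{The mode is bad.} Let $w$ be the corrupted suggestion for $u$. If $w=v$, or if $w$ is not a neighbor of $u$, then $u$ acts as in good or dropped mode. So~\eqref{eq:drop} holds, and~\eqref{eq:g} gives $\Ex_y X\ge1-g(0)\ge\delta$.

For any other $w$ it suffices to show $\Ex_yX\ge1-g(y_w)$, as the right side averages to $\delta$ over $y_w$. If $w$ is free when $u$ arrives in $G-v$, then $u$ takes $w$ in $G$ and we are done. Otherwise, $u$ can adopt $w$ in $G$ only if the runs have diverged, that is, only if $v$ is already matched. So $v$ is again matched whenever $y<\theta$, and~\eqref{eq:g} gives
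\[
  \Ex_yX\ge\int_0^\theta g+\min\{1-g(\theta),\,1-g(y_w)\}
  \ge\min\{1-g(0),\,1-g(y_w)\}=1-g(y_w),
\]
which completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:whole}}\label{app:whole}
The output $M$ is a maximal matching, so $|M|\ge|M^*|/2$. The earnings are nonnegative and add up to $|M|$. Summing Lemma~\ref{lem:edge} over $M^*$ gives $\Ex|M|\ge((1-q)(1-\delta)+q\delta)\,|M^*|$.

It remains to compare this with~\eqref{eq:stated} for $\beta\ge1/2$. Put $x=1-q$. If $x\le1/2$, then~\eqref{eq:stated} equals $1/2$. Otherwise $1/2<x\le1-\tau/2$, so $a>0$, and we must show $(2x-1)\delta\le x(1-\psi(a))$. We use two estimates:
\begin{align*}
  \ln\delta&=-1-\sum_{j\ge1}\frac{\lambda^j}{j+1}\le-1-\sum_{j\ge1}\frac{\lambda^j}{2j}=-1+\frac12\ln\frac ax,\\
  1-\psi(a)&=a\int_0^1(1-s)e^{-s}e^{\tau s}\,ds\ge\frac ae\bigl(1+(3-e)\tau\bigr)\ge\frac ae\sqrt{1+\tau/2}.
\end{align*}
The first uses $1-\lambda=a/x$. The second uses $e^{\tau s}\ge1+\tau s$ and $3-e>1/4$. It therefore suffices that $(2x-1)^2/x^3\le a(1+\tau/2)$. The left side increases on $(1/2,1]$, so we may take $x=1-\tau/2$, where $2x-1=a$. The inequality then reads
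\[
  1-\tau\le(1+\tau/2)(1-\tau/2)^3=1-\tau+\tau^3/4-\tau^4/16,
\]
which is true.\qed

\subsection{Proof of Proposition~\ref{prop:false}}\label{app:false}
Let $T_n$ be the graph in which $u_i$ is adjacent to $v_i,\dots,v_n$, for $1\le i\le n$. Its only perfect matching pairs each $u_i$ with $v_i$.

\emph{(i)} Whatever the guide suggests, the algorithm misses this matching if some $u_i$ is in dropped mode while $v_i$ does not have the lowest rank among $v_i,\dots,v_n$. The event that $v_i$ is lowest has probability $1/(n-i+1)$ and is independent of the relative order of $v_{i+1},\dots,v_n$. Hence the output is perfect with probability at most
\[
  \prod_{j=1}^n\bigl(1-a(1-1/j)\bigr)\le e^{-a(n-H_n)} .
\]
Take $n=10$, so that $n-H_n>7$. The bound applies to each of arbitrarily many disjoint copies of $T_{10}$, so the ratio is at most $1-(1-e^{-7a})/10$ for any additive constant. For $0<a\le0.1$ we have $1-e^{-7a}>5a$, by concavity and $e^{0.7}>2$. The ratio is therefore below $1-a/2\le\psi(a)$.

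\emph{(ii)} Theorem~\ref{thm:whole} gives the lower bound. For the upper bound, run the algorithm on $T_n$. Call $v_i$ \emph{lost} if it is still free after time $i$; a lost node is never matched. Let $L_m$ be the expected number of lost nodes when $m$ arrivals remain. Let $F$ be the number of free nodes among the last $m$ nodes of $V$ at that moment. At most $n-m$ nodes of $V$ are matched, so $\Ex F\ge m-L_m$.

All earlier arrivals were adjacent to all of these $m$ nodes, and none of these nodes has been suggested. By symmetry, $v_{n-m+1}$ is free but is not the lowest-ranked free one among them with probability at least $(\Ex F-1)/m$. In that case it is lost if the next mode is dropped. Thus
\[
  L_{m-1}\ge L_m+a\,(m-1-L_m)/m .
\]
With $z_m=L_m+1+am/\tau$, this says $z_{m-1}\ge(1-a/m)z_m$. Since $1-a/m\ge(1-1/m)^a$ and $z_n\ge an/\tau$, we obtain $z_m\ge(m/n)^a\,an/\tau$, that is,
\[
  L_m\ge\frac{an}{\tau}\left(\Bigl(\frac mn\Bigr)^a-\frac mn\right)-1 .
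\]
For $m=\lceil a^{1/\tau}n\rceil$ the right side is $a^{1/\tau}n-o(n)$. Hence the ratio is at most $1-a^{1/\tau}$.\qed

\section{Proofs for Online Caching}

\subsection{Proof of Theorem~\ref{thm:caching}}\label{app:caching}
The algorithm pays at most $k$ per phase, so the first and last phases that meet the interval cost at most $2k$ together. Let $P_0$ be the first of them, and let $P_1,\dots,P_r$ be the phases strictly between them. We may assume $r\ge1$. Let $c_i$ be the number of pages requested in $P_i$ but not in $P_{i-1}$.

\emph{The optimum.} During $P_{i-1}$ and $P_i$, the optimum holds $k+c_i$ different pages, so it fetches at least $c_i$. For $i=1$ this is true even if we count only from time $t^0$: the pages of $P_0$ requested by then are marked, and so they lie in the starting cache. Hence $\sum_ic_i\le2\,\Opt$. The optimum also fetches a page after serving the first request of $P_i$ and no later than the first request of the next phase. Hence $r\le\Opt$, which gives the ratio $k$.

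\emph{The algorithm.} It remains to bound the expected number $N$ of faults in $P_i$ by $c_i/p$ and by $c_iH_k/(1-q)$. Label the pages of $P_i$ by $k,k-1,\dots,1$ in order of first request, and label all other pages $0$. For a nondecreasing function $h$ with $h(0)=0$, let $\Psi\ge0$ be the sum of $h(\text{label})$ over the uncached pages. The phase starts with the pages of $P_{i-1}$ in the cache, so initially $\Psi\le c_ih(k)$.

At a fault on the page labeled $j$, exactly $j$ cached pages are unmarked. Their labels are below $j$, and their positive labels are distinct. So $\Psi$ does not increase in any mode. Also, one of these pages has label $0$, and the guide suggests such a page.

For $h(j)=\mathbf 1[j>0]$, a fault in good mode lowers $\Psi$ by $1$. Summing over the phase gives $pN\le c_i$. For $h(j)=H_j$, a fault in good mode lowers $\Psi$ by $H_j\ge1$, and a fault in dropped mode lowers it in expectation by at least $H_j-\frac1j\sum_{s<j}H_s=1$. Summing gives $(1-q)N\le c_iH_k$.\qed

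\end{document}
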